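# Macrocanonical Texture Models with Random Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum entropy model constrained by the mean responses of $p$ random convolutional filters with $D$ pixels each, measured on one exemplar with $d$ pixels. The exemplar is a sample of a noisy, finitely dependent field, and the constraints are exact. As long as $p\ll d$, we prove that throughout the range $D\ll p\ll D^3$ the model is within a vanishing relative entropy per pixel of the Gaussian field with the covariance of the texture. The exponent $3$ is sharp. For more filters we show which moments the model reproduces. For spot noise textures we compute its entropy, which is a staircase with steps at $p\approx D^3,D^5,D^7,\dots$. When $p\gg d$, every law of bounded energy that meets the constraints copies the patches of the exemplar.

## 1 Introduction

A parametric texture model summarizes an exemplar image by a few spatial averages and produces new images with the same averages. In a macrocanonical model [3] the averages are prescribed in expectation and the entropy is maximized, so the choice of features determines the model. Means and covariances give Gaussian fields, which are suited to textures without geometric structure [11]. Zhu, Wu and Mumford [21] used histograms of filter responses and showed that the family of all linear filters determines the law of a texture. Later models use the filters of a trained convolutional network [12, 14, 6, 5].

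Whether training is needed has been debated. Ustyuzhaninov et al. [20] obtained good images by matching the Gram matrix of one random layer. On the other hand, De Bortoli, Desolneux, Galerne and Leclaire [6, Section 4.2] ran their macrocanonical algorithm with random weights and mean responses, and the output stayed close to a Gaussian field. Such an experiment cannot tell a slow sampler from a model that really is Gaussian. At the other extreme, models with too many statistics have been seen to memorize patches [2].

Several results bear on this question. Mongia et al. [16] showed that Gram matrices of linear random layers constrain only the Fourier modulus, and that with rectifiers they determine a signal up to shifts when the number of filters tends to infinity. Diaconis and Freedman [7] showed that a typical projection of high-dimensional data is nearly Gaussian. This does not identify the model, since the constraints are exact and many small discrepancies may carry much information. For regression with translation invariant random features, Mei, Misiakiewicz and Montanari [15] proved that polynomials of degree $k$ are learned with about $D^{k-1}$ features. That is a statement about $L^2$ approximation under a fixed law, whereas a maximum entropy problem ranges over all laws.

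We determine the behaviour of the macrocanonical model of one random layer. Here $\ll$ means smaller by a power of $D$, and the first two items assume $p\ll d$.

- If $D\ll p\ll D^3$, the model is asymptotically Gaussian, and this fails beyond $D^3$ (Theorem 1).
- If $k$ is even and $D^{k-1}\ll p\ll D^{k+1}$, the model reproduces the moments of order less than $k$ (Theorem 3). It has at least the entropy of any texture sharing the first $k+1$ moments (Theorem 2). For spot noise these bounds give the exact entropy (Theorem 5).
- If $p\gg d$, the constraints force verbatim copy (Theorem 4).

The setting is described in Section 2. In Section 3 we show that an error of Euclidean norm $D^{-\varepsilon}$ on the statistics can be corrected exactly, at negligible cost in entropy, for any polynomial number of filters. In Section 4 we prove a converse estimate that is uniform over all images. The two are combined in Section 5, and Section 6 discusses the limits of the analysis.

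## 2 Maximum entropy models with random features

### 2.1 Macrocanonical models

Images are real functions on a square discrete torus $\mathbb T$ with $d$ pixels. We write $H$ for differential entropy and $\mathrm{KL}$ for relative entropy, and apply both to random variables through their laws. As in [6, Proposition 1], the reference function is $J(x)=e^{-\vartheta|x|^2}$ with $\vartheta>0$ fixed. The $J$-entropy of a random image $W$ is
$$H_J(W)=H(W)-\vartheta\,\mathbb E|W|^2,$$
and is $-\infty$ if $\mathbb E|W|^2=\infty$.

**Definition 1.** The *macrocanonical model* $\widetilde\Pi$ for an exemplar $x_0$ and statistics $f:\mathbb R^{\mathbb T}\to\mathbb R^p$ is the maximizer of $H_J(\Pi)$ subject to $\Pi(f)=f(x_0)$.

We use the following case of [6, Theorem 1]. Suppose that $f$ is Lipschitz and that $\{\langle\theta,f-f(x_0)\rangle<0\}$ has positive Lebesgue measure for every $\theta\ne0$. Then $\widetilde\Pi$ exists and is a Gibbs measure, with density proportional to $e^{-\langle\tilde\theta,f\rangle}J$. It is unique by strict concavity.

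### 2.2 Features and exemplars

Let $Q=\{0,\dots,n-1\}^2$ and $D=n^2$. The normalized patch of $x$ at $u$ and its energy are
$$x[u]=D^{-1/2}(x(u+i))_{i\in Q},\qquad s_u(x)=|x[u]|^2 .$$
For a filter $g\in\mathbb R^Q$ and a bias $b$ we set
$$f_{g,b}(x)=d^{-1}\sum_{u\in\mathbb T}\varphi\big(b+\langle g,x[u]\rangle\big).$$
The statistics are $f_j=f_{g_j,b_j}$, $1\le j\le p$. The $g_j$ are standard Gaussian vectors, the $b_j$ are uniform on $[-1,1]$, and all are independent. We make the following assumption on the activation.

**A1.** $\varphi$ is $C^1$, $\varphi'$ is Lipschitz and $\varphi''$ is integrable. The function $\nu\mapsto\int\varphi''(t)\cos(\nu t)\,dt$ is nonnegative and not identically zero.

This holds for softplus of any sharpness, for CELU and for GELU.

**Definition 2.** A *local field* is a field $Y(u)=\Psi((\xi(u+i))_{|i|\le\ell})$ with all moments finite, where the $\xi(u)$ are i.i.d. in some measurable space, $\Psi$ is measurable and $\ell<\infty$. A *texture* is a centered field distributed as $Y+\sigma Z$, where $Y$ is local, $\sigma>0$, and $Z$ is an independent standard Gaussian white noise.

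A texture is defined on $\mathbb Z^2$ and on every large torus. A strictly positive trigonometric polynomial is a finite sum of squared moduli of trigonometric polynomials [9]. Hence every centered Gaussian field with such a spectral density is a texture.

The exemplar $x_0$ is one sample of a fixed texture $X$, independent of the features. We write $s_*=\mathbb EX(0)^2$, $A$ for the spectral density of $X$, and $X^G$ for the centered Gaussian field with spectral density $A$.

For $v\in\ell^1(\mathbb Z^2)$ let $(v\star x)(u)=\sum_iv(i)x(u+i)$. Two textures *agree to order $k$* if all their joint moments of order at most $k$ coincide.

All limits are taken as $n\to\infty$ with
$$\frac{\log p}{\log D}\to\kappa\in(0,\infty),\qquad \frac{\log d}{\log D}\to\alpha\in(1,\infty).$$
"Almost surely" refers to the features and the exemplar.

**Definition 3.** A sequence of laws $\Pi_n$ is *admissible* if $\Pi_n(f)=f(x_0)$ and $\int|x|^2d\Pi_n=O(d)$. Let $W\sim\Pi_n$ and let $U$ be an independent uniform pixel. A *local limit* is a subsequential limit $W_\infty$ of $W(U+\cdot)$ in finite-dimensional distributions.

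### 2.3 The Gaussian regime

**Theorem 1 (Random filters give a Gaussian model).** *If $\kappa<\alpha$, then almost surely $\widetilde\Pi$ exists for large $n$ and is a Gibbs measure. Moreover, almost surely:*

*(a) if $1<\kappa<\min(3,\alpha)$, then $d^{-1}\mathrm{KL}(\widetilde\Pi\,|\,X^G)\to0$;*

*(b) if $3<\kappa<\alpha$, and some $(v\star X)(0)$ has a nonzero third cumulant or a negative fourth cumulant, then $\liminf d^{-1}\mathrm{KL}(\widetilde\Pi\,|\,X^G)>0$.*

The proof is completed in Section 5.1.

*Notation.* $N$ and $N'$ denote standard normal variables independent of everything else. Constants $c,C$ do not depend on $n$. An event is *overwhelming* if its probability is $1-O(D^{-q})$ for every $q$. By Borel–Cantelli, polynomially many uniformly overwhelming events almost surely all hold for large $n$.

We write $\Xi\prec a_n$ if $|\Xi|\le D^\varepsilon a_n$ is overwhelming for every $\varepsilon>0$. Two standard facts are used throughout.

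- By hypercontractivity, a polynomial of bounded degree in Gaussian variables is $\prec$ its $L^2$ norm.
- A centered average of $D$ variables with bounded moments and a dependency graph of bounded degree is $\prec D^{-1/2}$.

In particular, $\max_u|s_u(x_0)-s_*|\to0$ almost surely.

## 3 Matching the statistics exactly

### 3.1 Perturbing a texture

Put $w_j=g_j/\sqrt D$, and let $w_{j,u}\in\mathbb R^{\mathbb T}$ be its translate by $u$. We call $a=(j,u)$ an *atom* and set $e_a=w_{j,u}/|w_j|$. Given $\varepsilon\in(0,1)$, consider the conditions
$$\tfrac12\le|w_j|\le2,\qquad |\langle e_a,e_{a'}\rangle|\le D^{-1/4}\ \ (a\ne a'),\qquad \sum_ue_{j,u}e_{j,u}^{\top}\preceq D^{\varepsilon/2}\,\mathrm{Id}. \tag{1}$$
They are overwhelming for random filters. Indeed, $|w_j|^2-1$ and the inner products between distinct atoms $w_{j,u}$ are centered quadratic forms of variance $O(1/D)$, and each Fourier coefficient of $w_j$ is $\prec1$.

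The next result holds for any filters satisfying (1). It needs only that $\varphi$ be Lipschitz and not affine.

**Proposition 1 (Exact matching).** *Let $X$ be a texture and assume (1). For large $n$ and every $\Delta\in\mathbb R^p$ with $|\Delta|\le D^{-\varepsilon}$, there is a random image $\widetilde X$, coupled with $X$, such that*
$$\mathbb Ef(\widetilde X)=\mathbb Ef(X)+\Delta,\qquad \mathrm{KL}(\widetilde X|X)+\mathbb E|\widetilde X-X|^2\le CdD^{-\varepsilon}.$$

*Proof.* Write $X=Y+\bar\sigma Z+\bar\sigma Z'$ with independent white noises $Z,Z'$, and put $\delta=D^{-\varepsilon/2}$. We modify $Z'$ in a way that depends on $Z$, so that each atom feels only its own share of the modification. An even integer $R$, and then an integer $r$, will be chosen large and independent of $n$.

*Step 1: two scalar ingredients.* Let $\mathrm{He}_m$ be the Hermite polynomials. By linear independence there is a bounded function $q$ with $\mathbb E[q(N)\mathrm{He}_m(N)]=\mathbf 1_{m=1}$ for $0\le m\le R$. Put $\beta=1/\|q\|_\infty$, and let $\zeta$ have density $1+\beta q$ with respect to the standard normal law. (Laws that imitate many Gaussian moments are familiar from statistical query lower bounds [8].) Then $\mathbb E\zeta^2=1$ and
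$$\mathbb Ee^{y\zeta}=e^{y^2/2}(1+\beta y)+O(y^{R+1})\qquad(y\to0). \tag{2}$$

For $B\in\mathbb R$ and $\varrho\in[\frac12,2]$ let
$$\Phi_{B,\varrho}(z)=\varrho\,\mathbb E\varphi'(B+\varrho\bar\sigma(z+N)).$$
This function is bounded. It is not constant, because Gaussian convolution is injective. So it is not a polynomial, and the Hahn–Banach theorem gives a function $h$ with $|h|\le1$, orthogonal under the normal law to all polynomials of degree less than $r$, such that $\mathbb E[h(N)\Phi_{B,\varrho}(N)]>0$.

Let $B_a=b_j+\langle w_{j,u},Y\rangle$. Its second moment is bounded, so there is a constant $M$ with $\mathbb P(|B_a|\le M)\ge1/2$. By continuity and compactness, we can choose $h=h_{B,\varrho}$ measurably among finitely many functions so that the correlation above is at least a constant $2\lambda>0$ whenever $|B|\le M$. Put $h_{B,\varrho}=0$ for $|B|>M$, and
$$h_a=h_{B_a,|w_j|}(\langle e_a,Z\rangle).$$

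Let $F$ be a function of $Y$ and of at most $R$ projections $\langle e_{a'},Z\rangle$ with $a'\ne a$. By (1), the projection of $e_a$ on the span of these $e_{a'}$ has norm at most $2\sqrt RD^{-1/4}$. Mehler's formula, applied conditionally on $Y$, gives
$$|\mathbb E[h_aF]|\le CD^{-r/4}\|F\|_2 . \tag{3}$$

*Step 2: the perturbation.* Let $(\zeta_a)$ be independent copies of $\zeta$. For $t\in\mathbb R^p$ with $|t|\le\delta$, write $t_a=t_j$ and set
$$m_t=\sum_at_a\zeta_ah_ae_a,\qquad \Gamma_t=\sum_at_a^2h_a^2e_ae_a^\top,$$
$$X_t=Y+\bar\sigma Z+m_t+(\bar\sigma^2\mathrm{Id}-\Gamma_t)^{1/2}Z'.$$
By (1), $\Gamma_t\preceq|t|^2D^{\varepsilon/2}\mathrm{Id}\preceq\delta\,\mathrm{Id}$, so $X_t$ is well defined.

Each atom overlaps at most $4pD$ atoms. Hence (3) gives $\mathbb E|m_t|^2\le2d\delta^2$ if $r$ is large. Given $(Y,Z,\zeta)$, both $X_t$ and $X$ are Gaussian. Their means differ by $m_t$ and their covariances by $\Gamma_t$. By convexity of relative entropy,
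$$\mathrm{KL}(X_t|X)+\mathbb E|X_t-X|^2\le C(\mathbb E|m_t|^2+d\delta^2)\le Cd\delta^2. \tag{4}$$

*Step 3: its statistics.* Fix $a=(j,u)$, and put $z=\langle e_a,Z\rangle$ and $c_{a'}=t_{a'}h_{a'}\langle e_{a'},e_a\rangle$. At most $4pD$ of the $c_{a'}$ are nonzero, and $\sum c_{a'}^2\le\delta$. Define
$$\omega=\sum_{a'}c_{a'}\zeta_{a'}+\Big(\delta-\sum_{a'}c_{a'}^2\Big)^{1/2}N',$$
$$G(y)=\mathbb E_N\,\varphi\Big(B_a+|w_j|\big(\bar\sigma z+y+\sqrt{\bar\sigma^2-\delta}\,N\big)\Big).$$
Then $\mathbb Ef_j(X_t)=\mathbb EG(\omega)$ by stationarity. The derivatives of $G$ of orders $1$ to $R$ are bounded by a constant. By (2),
$$\mathbb E[e^{y\omega}\,|\,Y,Z]=e^{\delta y^2/2}\prod_{a'}(1+\beta c_{a'}y)+O(y^{R+1}).$$
Thus, for every polynomial $P$ of degree at most $R$,
$$\mathbb E[P(\omega)\,|\,Y,Z]=\sum_{|S|\le R}\beta^{|S|}\Big(\prod_{a'\in S}c_{a'}\Big)\,\mathbb E_NP^{(|S|)}(\sqrt\delta N), \tag{5}$$
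where $S$ ranges over sets of atoms.

Let $P$ be the Taylor polynomial of $G$ at $0$ of degree $R-1$, so that $|G(y)-P(y)|\le Cy^R$. Apply (5) to $P$ and to $y^R$, and take expectations.

If $S$ contains an atom $a'\ne a$, its term is $h_{a'}$ times a bounded function of $Y$ and of at most $R$ other projections. By (3), all such terms together contribute $O((5pD)^RD^{-r/4})$.

Only $S=\emptyset$ and $S=\{a\}$ remain. For $y^R$ they contribute $O(\delta^{(R-1)/2})$. For $P$, up to an error of the same order, they contribute
$$\mathbb EG(\sqrt\delta N)=\mathbb Ef_j(X)\qquad\text{and}\qquad \beta t_j\,\mathbb E[h_aG'(\sqrt\delta N)]=\lambda_jt_j,$$
where $\lambda_j=\beta\,\mathbb E[h_a\Phi_{B_a,|w_j|}(z)]\ge\beta\lambda$. Therefore
$$\mathbb Ef_j(X_t)=\mathbb Ef_j(X)+\lambda_jt_j+\mathcal E_j(t),\qquad|\mathcal E_j(t)|\le C\delta^{(R-1)/2}+C(5pD)^RD^{-r/4}.$$

*Step 4: solving for $t$.* Since $p$ is polynomial in $D$, we can choose $R$ and then $r$ so that $|\mathcal E(t)|\le C/D$. The map
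$$t\mapsto\big((\Delta_j-\mathcal E_j(t))/\lambda_j\big)_{j\le p}$$
is continuous and has norm at most $C\delta^2\le\delta$. By Brouwer's theorem it has a fixed point $t$. Then $\widetilde X=X_t$ has the required statistics, and (4) completes the proof. ∎

To pass from relative entropy to entropy we use a variant of an argument of Polyanskiy and Wu [17].

**Lemma 1.** *If $X$ is a texture and $\mathrm{KL}(\widetilde X|X)+\mathbb E|\widetilde X-X|^2\le\eta d$ with $\eta\le1$, then $H_J(\widetilde X)\ge H_J(X)-C\sqrt\eta\,d$.*

*Proof.* Let $\rho$ be the density of $X=Y+\sigma Z$. Since $\nabla\log\rho(X)=-\mathbb E[Z|X]/\sigma$, Jensen's inequality gives $\mathbb E\exp(\sigma^2|\nabla\log\rho(X)|^2/4)\le2^{d/2}$. The Donsker–Varadhan inequality then gives $\mathbb E|\nabla\log\rho(\widetilde X)|^2\le Cd$.

The function $\log\rho(x)+|x|^2/2\sigma^2$ is convex, so
$$-\log\rho(\widetilde X)\ge-\log\rho(X)+\langle\nabla\log\rho(\widetilde X),X-\widetilde X\rangle-|X-\widetilde X|^2/2\sigma^2 .$$
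Take expectations, and use $H(\widetilde X)=-\mathrm{KL}(\widetilde X|X)-\mathbb E\log\rho(\widetilde X)$ and $\mathbb E|\widetilde X|^2\le\mathbb E|X|^2+C\sqrt\eta\,d$. ∎

### 3.2 Comparing two textures

Define the trace of the cumulant of order $2m$ by
$$\tau_{2m}(X)=\sum_{u_2,\dots,u_m}\mathrm{cum}\big(X(0),X(0),X(u_2),X(u_2),\dots,X(u_m),X(u_m)\big).$$

**Lemma 2.** *Let the texture $X'$ agree with $X$ to order $k\ge2$. If $k$ is odd, assume also that $\tau_{k+1}(X')=\tau_{k+1}(X)$. Then, with the expectation taken over $X'$ only,*
$$f_j(x_0)-\mathbb Ef_j(X')\prec d^{-1/2}+D^{-k/2}.$$

*Proof. Fluctuations of the exemplar.* Condition on the filter, and let $L\prec1$ be the operator norm of convolution by $w_j$. Then $|\nabla f_j|\le CL/\sqrt d$, and $\nabla f_j$ is $CL^2/d$-Lipschitz.

Resampling the independent variables at site $i$ changes $X$ by a vector $\delta_i$ supported within bounded distance of $i$. With $M=\max_i|\delta_i|$, Taylor's formula gives
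$$V:=\sum_i\big(f_j(X+\delta_i)-f_j(X)\big)^2\le Cd^{-1}(L^2M^2+L^4M^4).$$
We have $\|M\|_q=O(D^\varepsilon)$ for all $q$ and $\varepsilon>0$. The moment form of the Efron–Stein inequality [1] states that $\|f_j(X)-\mathbb Ef_j(X)\|_q\le C_q\|\sqrt V\|_q$ for $q\ge2$. Hence $f_j(x_0)-\mathbb Ef_j(X)\prec d^{-1/2}$.

*Difference of the means.* Write $X=Y+\sigma Z$ and $X'=Y'+\sigma Z$ with the same $\sigma$. Let $g=g_j$, $S=\langle g,Y[0]\rangle$ and $S'=\langle g,Y'[0]\rangle$. Given $g$, the $r$-th cumulant of $S$ is
$$K_r(S)=D^{-r/2}\sum_{i_1,\dots,i_r\in Q}\mathrm{cum}(Y(i_1),\dots,Y(i_r))\,g(i_1)\cdots g(i_r).$$
Only tuples of bounded diameter contribute, so the sum has variance $O(D)$ as a function of $g$. Its mean is $0$ for odd $r$. For even $r$, Wick's formula gives the mean $(r-1)!!\,D\,\tau_r(Y)+O(\sqrt D)$, where the error comes from the boundary of $Q$. Thus $K_r(S)-K_r(S')$ vanishes for $r\le k$, and is $\prec D^{-k/2}$ for every fixed $r>k$.

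Work on the overwhelming event $\max_i|g(i)|\le D^{1/8}$. Truncate $Y$ and $Y'$ at level $D^{1/8}$ and recenter them. This changes $\mathbb Ef_j$ and each fixed cumulant by $O(D^{-q})$ for all $q$.

By [10, Chapter 9], a sum of $D$ variables bounded by $B$, with a dependency graph of degree less than $\ell$, satisfies $|K_r|\le2^{r-1}r^{r-2}D\ell^{r-1}B^r$. Here this gives $|K_r|\le r!\,D\,(CD^{-1/4})^r$. So the cumulant series converge for $|\nu|\le\log D$, and their terms of order above $2k+4$ sum to $O(\nu^2D^{-k/2})$. The exponential is $1$-Lipschitz on the left half-plane, so uniformly in this range
$$|\mathbb Ee^{\mathrm i\nu S}-\mathbb Ee^{\mathrm i\nu S'}|\prec\nu^2D^{-k/2}.$$
Finally, $S$ and $S'$ are centered, and Fourier inversion gives
$$|\mathbb Ef_j(X)-\mathbb Ef_j(X')|\le\frac{\|\varphi''\|_1}{2\pi}\int\frac{|\mathbb Ee^{\mathrm i\nu S}-\mathbb Ee^{\mathrm i\nu S'}|}{\nu^2}\,e^{-\sigma^2|w_j|^2\nu^2/2}\,d\nu+O(D^{-q}).$$
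The range $|\nu|>\log D$ contributes $O(e^{-c\log^2D})$. ∎

The condition on traces can be met at arbitrarily small cost.

**Lemma 3.** *Let $k\ge3$ be odd, let the texture $X'$ agree with $X$ to order $k$, and let $\eta>0$. There is a texture $X''$ that agrees with $X$ to order $k$, has $\tau_{k+1}(X'')=\tau_{k+1}(X)$, and satisfies $H_J(X'')\ge H_J(X')-\eta d$ on all large tori.*

*Proof.* Write $X'=Y+\sigma Z$ and $Y=Y_0+\sigma_0Z_0$, with independent white noises $Z,Z_0$. Here $\sigma_0$ is fixed and $\sigma$ is as small as we wish. We first choose $\sigma$, and then a large integer $L$.

*Case $k=2m-1\ge5$.* Let $Z_B$ be white noise on an $L\times L$ box and $\Xi=(|Z_B|^2-L^2)/L$. As $L\to\infty$, $\Xi$ converges to $\sqrt2N$ in law and with all its moments. Choose bounded continuous functions $q_0,\dots,q_m$ dual to $1,t,\dots,t^m$ under the limit law. For large $L$, a linear combination $q$ of them, bounded uniformly in $L$, satisfies $\mathbb E[q(\Xi)\Xi^i]=\mathbf 1_{i=m}$ for $0\le i\le m$.

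For $|\lambda|\le c$, tilt the law of $Z_B$ by the density $1+\lambda q(\Xi)$. The new law is rotation invariant and has Gaussian moments up to order $2m-1$. The expectation of $|Z_B|^{2m}$ changes by $\lambda L^m$.

Mark each pixel independently with probability $L^{-2}$, and keep the marks with no other mark within sup-distance $L$. The boxes attached to the kept marks are disjoint, and their expected number per pixel is $\varrho_L\ge cL^{-2}$. Fill them with independent samples of the tilted law, and fill the rest with white noise. This gives a local field $Z''$ that agrees with $Z$ to order $k$.

The cumulants of order $2m$ of $Z''$ are therefore the differences between its moments of order $2m$ and those of $Z$. Given the marks, such a difference vanishes unless all the pixels lie in one box. Hence $\tau_{2m}(Z'')=\lambda\varrho_LL^m$. Since $m\ge3$, this can take any prescribed value when $L$ is large.

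Take $X''=Y+\sigma Z''$, whose trace is $\tau_{2m}(X')+\sigma^{2m}\tau_{2m}(Z'')$. By the data processing inequality for mutual information,
$$H(X')-H(X'')\le H(X')-H(Y)=I(Z;X')\le\tfrac d2\log(1+\sigma^2/\sigma_0^2).$$
This is at most $\eta d$ for small $\sigma$, and the second moments are unchanged.

*Case $k=3$.* For jointly local fields put $[\![F,F']\!]=\sum_u\mathrm{Cov}(F(0),F'(u))$ and $[\![F]\!]=[\![F,F]\!]$. This is a positive semidefinite form. It vanishes on finite combinations of translates of a field whose coefficients sum to zero. Given the covariance, matching $\tau_4(X)$ amounts to matching $[\![X^2]\!]$.

Let $\gamma=[\![X]\!]>0$ and $\gamma'=[\![X^2,X]\!]$. Then
$$[\![X^2]\!]-\gamma'^2/\gamma=[\![X^2-(\gamma'/\gamma)X]\!]>0, \tag{6}$$
because the square of the white noise component of $X$ is uncorrelated with all the other terms. We modulate the variance of $\sigma Z$, first to come close to the lower bound $\gamma'^2/\gamma$, and then to go up to $[\![X^2]\!]$.

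Put $\beta=\gamma'/(\gamma-\sigma^2)$ and $c(u)=\mathrm{Cov}(Y(0)^2-\beta Y(0),Y(u))$, so that $\sum_uc(u)=0$. The centered local field
$$F=Y^2-\mathbb EY^2-\beta Y-\sigma_0^{-1}\sum_uc(u)Z_0(\cdot+u)$$
is uncorrelated with every $Y(u)$, and $[\![Y^2-F]\!]=\gamma'^2/(\gamma-\sigma^2)$. Its moving average $F_L$ over $L\times L$ boxes has the same two properties, and $\|F_L(0)\|_q=O(1/L)$ for all $q$.

Clipping $F_L$ at $\pm\sigma^2/8$ changes it by $O(L^{-q})$ in $L^2$, for all $q$. Recenter the clipped field. It has $O(L^2)$ nonzero covariances with $Y$, each of size $O(L^{-q})$. Cancel them by subtracting a combination of the fields $\operatorname{sign}Z_0(\cdot+u)$. For large $L$ we obtain a centered local field $V$, uncorrelated with $Y$, such that
$$|V|\le\sigma^2/4,\qquad\|V(0)\|_2=O(1/L),\qquad[\![Y^2-V]\!]\to\gamma'^2/(\gamma-\sigma^2).$$

Let $V'$ be $\lambda$ times the sign of the $L\times L$ moving sum of a new white noise, with $0\le\lambda\le\sigma^2/4$. Its correlations are nonnegative, and bounded below at distances up to $L/2$. So $[\![V']\!]\ge c\lambda^2L^2$. Set
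$$X''=Y+\sqrt{\sigma^2-V+V'}\,Z .$$
The variance under the root is at least $\sigma^2/2$, so $X''$ is a texture. Since $V$ and $V'$ are centered and uncorrelated with $Y$, it agrees with $X'$ to order $3$. Conditioning on $(Y,V,V')$ gives
$$[\![X''^2]\!]=[\![Y^2-V]\!]+[\![V']\!]+O(\sigma^2),$$
where the last term is nonnegative and its constant depends only on $s_*$.

By (6), for small $\sigma$ and large $L$ this is less than $[\![X^2]\!]$ at $\lambda=0$. By continuity, it equals $[\![X^2]\!]$ for some $\lambda=O(1/L)$. The same conditioning gives $\mathrm{KL}(X''|X')+\mathbb E|X''-X'|^2\le C_\sigma d/L^2$, and Lemma 1 concludes. ∎

### 3.3 Bounding the entropy from below

**Theorem 2 (Higher moments are not seen).** *Let $k\ge2$ and $\kappa<\min(k,\alpha)$, and let $X'$ be any texture that agrees with $X$ to order $k$. Almost surely, $\widetilde\Pi$ exists for large $n$, is a Gibbs measure, forms an admissible sequence, and*
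$$\liminf d^{-1}\big(H_J(\widetilde\Pi)-H_J(X')\big)\ge0 .$$

*Proof.* By Lemma 3 we may assume that $X'$ satisfies the hypotheses of Lemma 2. Then
$$|f(x_0)-\mathbb Ef(X')|\prec\sqrt p\,(d^{-1/2}+D^{-k/2}).$$
So for some $\varepsilon>0$ this norm is eventually at most $D^{-\varepsilon}/2$.

By Proposition 1 applied to $X'$, every point in a ball around $f(x_0)$ is the mean of $f$ under an absolutely continuous law. The existence criterion of Section 2.1 follows. Taking the center of the ball and using Lemma 1, we get $H_J(\widetilde\Pi)\ge H_J(X')-o(d)$.

In particular $H_J(\widetilde\Pi)\ge-Cd$, since $X'$ contains white noise. The bound $H(W)\le\frac d2\log(2\pi e\,\mathbb E|W|^2/d)$ then gives $\mathbb E|W|^2=O(d)$ for $W\sim\widetilde\Pi$. ∎

## 4 Recovering the texture from its statistics

### 4.1 A uniform estimate

The contraction principle would give the next bound with $\sqrt{D/p}$ in place of $1/\sqrt p$. Spatial averaging removes the factor $\sqrt D$. For quadratic $\varphi$ this effect is related to the chaos bounds of [13].

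**Proposition 2.** *Let $\kappa>1$, and let $a(g,b)$ be a measurable function with $|a|\le1$. With overwhelming probability, uniformly in the choice of $a$, every $x\in\mathbb R^{\mathbb T}$ satisfies*
$$\Big|\frac1p\sum_{j=1}^pa(g_j,b_j)f_j(x)-\mathbb E[a(g,b)f_{g,b}(x)]\Big|\le\frac{C\log^3D}{\sqrt p}\Big(1+\frac{|x|^2}d\Big).$$

*Proof.* For $y\in\mathbb R^{Q'}$, where $Q'=\{0,\dots,2n-1\}^2$, let
$$F_y(g,b)=D^{-1}\sum_{u\in Q}\varphi(b+\langle g,y[u]\rangle).$$
Then $f_{g,b}(x)$ is the average of $F_y$ over the $d$ windows $y$ of $x$. It suffices to prove the bound for $F_y$, with $1+|y|^2/D$ on the right.

We may assume that $|g_j|\le2\sqrt D$ for all $j$. If $|y|/\sqrt D\ge pD$, the bound follows from $|F_y|\le C(1+|g||y|/\sqrt D)$. So it is enough to treat the balls $\mathcal B=\{|y|^2\le M^2D\}$ for $O(\log D)$ dyadic values $M\ge1$.

View $Q'$ as a torus, and set $\hat y(\omega)=D^{-1}\sum_iy(i)e^{-\mathrm i\langle\omega,i\rangle}$ and $\|y\|_*=\max_\omega|\hat y(\omega)|$. Let $P_y$ be the matrix with rows $y[u]$, $u\in Q$. Up to a permutation it is a submatrix of a convolution operator, so $\|P_y\|_{\rm op}\le\sqrt D\|y\|_*$. On $\mathcal B$ we also have $\|P_y\|_{\rm HS}\le M\sqrt D$ and $\sum|\hat y|^2\le4M^2$. We use the metric
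$$\rho(y,y')=M\|y-y'\|_*+D^{-1}\sum_{u\in Q}|s_u(y)-s_u(y')| .$$

*Step 1: increments.* We claim that, for distinct $y,y'\in\mathcal B$,
$$\mathbb E\exp\Big(\frac{|F_y-F_{y'}|}{C\rho(y,y')}\Big)\le2. \tag{7}$$
Let $z=y'-y$ and $y_t=y+tz$. We interpolate while adding noise to compensate for the energy lost along the segment:
$$F^t=D^{-1}\sum_u\mathbb E_N\,\varphi\Big(b+\langle g,y_t[u]\rangle+\sqrt{t(1-t)}\,|z[u]|\,N\Big).$$
Let $\varphi_u'$ and $\varphi_u''$ be the same expectations with $\varphi'$ and $\varphi''$ in place of $\varphi$. Rows with $z[u]=0$ do not depend on $t$ and are omitted below. Put $v(g)=D^{-1}\sum_u\varphi_u'z[u]$. Then $\operatorname{div}v=D^{-1}\sum_u\varphi_u''\langle z[u],y_t[u]\rangle$, and differentiation gives
$$\frac{dF^t}{dt}=\langle g,v\rangle-\operatorname{div}v+\frac1{2D}\sum_u\varphi_u''\,\big(s_u(y')-s_u(y)\big).$$
The last term is at most $C\rho(y,y')$ in absolute value.

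Since $\nabla v=D^{-1}P_z^\top\operatorname{diag}(\varphi_u'')P_{y_t}$, both $|v|$ and $\|\nabla v\|_{\rm HS}$ are at most $K=CM\|z\|_*$. We now use a classical change of variables, see [19]. For $\lambda=\pm1/(2K)$, the map $g\mapsto g-\lambda v(g)$ is a diffeomorphism, so
$$1=\mathbb E\Big[\det(\mathrm{Id}-\lambda\nabla v)\,e^{\lambda\langle g,v\rangle-\lambda^2|v|^2/2}\Big].$$
For $\|B\|_{\rm HS}\le1/2$ we have $\log\det(\mathrm{Id}-B)\ge-\operatorname{tr}B-\|B\|_{\rm HS}^2$. It follows that $\mathbb Ee^{\lambda(\langle g,v\rangle-\operatorname{div}v)}\le e^{3/8}$. Integrating over $t$ and using Jensen's inequality proves (7).

*Step 2: nets.* For $\eta\in(0,1]$, the ball $\mathcal B$ has a $\rho$-net of radius $CM^2\eta$ whose log-cardinality is at most
$$C\min(\eta^{-2},D)\log(D/\eta).$$
The bound with $D$ is the volumetric one, since $\rho(y,y')\le CM|y-y'|/\sqrt D$.

For the other bound, at most $4\eta^{-2}$ Fourier coefficients of $y$ exceed $M\eta$ in modulus. We record their positions, and their values to accuracy $M\eta$. Next, the vector $(s_u(y)/M^2)_{u\in Q}$ is a convex combination of $0$ and of $4D$ indicator vectors. By Maurey's sampling argument, it is within $\eta$ in root mean square of an average of $\lceil\eta^{-2}\rceil$ of them. We record these too, and keep one point of $\mathcal B$ for each record that occurs.

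*Step 3: chaining.* Chain from $y=0$, where $F_0=\varphi(b)$ is bounded, along the nets with $\eta=2^{-i}$, $i\le I=\lceil\log_2(pD)\rceil$. Let $t_i=C\min(4^i,D)\log^2D$.

Apply (7), Bernstein's inequality and a union bound. With overwhelming probability, for every link $(y,y')$ at level $i$, the centered empirical mean of $a(F_y-F_{y'})$ is at most
$$CM^22^{-i}\Big(\sqrt{t_i/p}+t_i/p\Big)\le CM^2p^{-1/2}\log^2D$$
in absolute value, where we used $p\ge D$. There are $O(\log D)$ levels. The remainder after level $I$ is negligible, because $|F_y-F_{y'}|\le C|g|\,\|y-y'\|_*$. ∎

### 4.2 Recovering moments

Fix a nonzero smooth even function $\chi$ supported in $(-1,1)$ with $\hat\chi\ge0$, and let $\psi=\chi*\varphi$. For even $k\ge2$ define
$$c_k(s)=(-1)^{k/2-1}\,\mathbb E\psi^{(k)}(\sqrt sN)=\int\nu^{k-2}e^{-s\nu^2/2}\mu(\nu)\,d\nu,$$
where $\mu(\nu)=(2\pi)^{-1}\hat\chi(\nu)\int\varphi''(t)\cos(\nu t)\,dt$. By A1 and the analyticity of $\hat\chi$, the function $\mu$ is even, nonnegative, rapidly decreasing, and positive on some interval. So $c_k$ is positive, bounded and continuous, and $c_k(s)=O(s^{-(k-1)/2})$.

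**Lemma 4.** *Let $\kappa>1$, let $k\ge2$ be even and let $0\le m\le k$. Let $T$ be a symmetric tensor of order $m$ on $\mathbb R^Q$, independent of the features, with $\|T\|_{\rm HS}\le D^{-\varepsilon}\sqrt p$ for some $\varepsilon>0$ and all large $n$. Almost surely, every admissible sequence satisfies*
$$\mathbb E\big[c_k(s_U(W))\langle T,W[U]^{\otimes m}\rangle\big]-\mathbb E\big[c_k(s_U(x_0))\langle T,x_0[U]^{\otimes m}\rangle\big]\to0, \tag{8}$$
*where the expectations are over $W$ and $U$. Moreover, $s_U(W)\to s_*$ in probability.*

*Proof.* Take $a(g,b)=\pm2\chi^{(k-m)}(b)\langle T,\mathrm{He}_m(g)\rangle$, where $\mathrm{He}_m(g)$ is the Hermite tensor. With the right sign, integration by parts in $b$ and in $g$ gives
$$\mathbb E[a(g,b)f_{g,b}(x)]=d^{-1}\sum_uc_k(s_u(x))\langle T,x[u]^{\otimes m}\rangle.$$
Truncate $a$ at level $D^{\varepsilon/2}\|T\|_{\rm HS}$. By hypercontractivity, this leaves all the $a(g_j,b_j)$ unchanged with overwhelming probability. It changes the expectation by $O(D^{-q})(1+|x|^2/d)$ for all $q$.

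Apply Proposition 2 to $x=W$ and to $x=x_0$. The empirical terms cancel because $\mathbb Ef_j(W)=f_j(x_0)$. This proves (8).

The variables $s_U(W)$ have bounded means. Let $S$ be one of their limits in law. By (8) with $m=0$, we have $\mathbb Ec_k(S)=c_k(s_*)$ for all even $k$. So the even positive measures
$$\mathbb E[e^{-S\nu^2/2}]\,\mu(\nu)\,d\nu\qquad\text{and}\qquad e^{-s_*\nu^2/2}\mu(\nu)\,d\nu$$
have the same moments. The second has Gaussian tails, so the two are equal. The Laplace transforms of $S$ and of the constant $s_*$ thus agree on an interval, and $S=s_*$. ∎

**Theorem 3 (Lower moments are seen).** *Let $k\ge2$ be even and $\kappa>k-1$. Almost surely, every local limit $W_\infty$ of every admissible sequence satisfies, for all $v\in\ell^1(\mathbb Z^2)$,*
$$\mathbb E(v\star W_\infty)(0)^m=\mathbb E(v\star X)(0)^m\quad(m<k),\qquad\mathbb E(v\star W_\infty)(0)^k\le\mathbb E(v\star X)(0)^k .$$

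*Proof.* First let $v\neq0$ be finitely supported with rational values. Let $Q_v=\{i:i+\operatorname{supp}v\subset Q\}$, and for $1\le m\le k$ put
$$T=D^{m/2}|Q_v|^{-1}\sum_{i\in Q_v}v(\cdot-i)^{\otimes m}.$$
Then $\|T\|_{\rm HS}^2=O(D^{m-1})$, so Lemma 4 applies.

The quantity $\langle T,x[u]^{\otimes m}\rangle$ is the average of $(v\star x)(u+i)^m$ over $i\in Q_v$. For $x=x_0$ it tends to $\mathbb E(v\star X)(0)^m$, uniformly in $u$. With $I$ independent and uniform on $Q_v$, (8) becomes
$$\mathbb E\Big[\frac{c_k(s_U(W))}{c_k(s_*)}\,(v\star W)(U+I)^m\Big]\to\mathbb E(v\star X)(0)^m,\qquad m\le k. \tag{9}$$

The weight in (9) is positive and tends to $1$ in $L^1$, and $U+I$ is a uniform pixel. Hence, along the subsequence defining $W_\infty$, the weighted law of $(v\star W)(U+I)$ converges weakly to the law of $(v\star W_\infty)(0)$. Its $k$-th moments are bounded. Uniform integrability gives the equalities, and Fatou's lemma gives the inequality.

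In particular the $W_\infty(i)$ are bounded in $L^k$. The relations extend to all $v\in\ell^1$ by density. ∎

### 4.3 Copying the exemplar

The condition $\kappa<\alpha$ in Theorems 1 and 2 is also sharp.

**Theorem 4 (Verbatim copy).** *Let $\kappa>\alpha$. Almost surely, every admissible sequence satisfies*
$$\min_{u\in\mathbb T}\big|W[U]-x_0[u]\big|\to0\quad\text{in probability.}$$

*Proof.* Let $y_u=x_0[u]/|x_0[u]|$. The correlation function $r$ of $X$ is finitely supported, and $|r(i)|<1$ for $i\ne0$. Almost surely, $\langle y_u,y_{u'}\rangle=r(u-u')+O(D^{-1/4})$ uniformly in $u,u'$.

Fix an integer $l_0>4\alpha$, let $l\ge l_0$, and put $\delta_l=\sum_{i\ne0}|r(i)|^l$. Then
$$\max_u\sum_{u'\ne u}|\langle y_u,y_{u'}\rangle|^l\le\delta_l+o(1).$$
By Gershgorin's theorem applied to the Gram matrix of the $y_u^{\otimes l}$, every unit vector $y$ satisfies $\sum_u\langle y_u,y\rangle^{2l}\le1+\delta_l+o(1)$.

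Let $m=2l+1$, $T=\sum_uy_u^{\otimes m}$ and $\Gamma(y)=\langle T,y^{\otimes m}\rangle$. Then $\|T\|_{\rm HS}^2=O(d)$, so Lemma 4 applies with $k=m+1$. On unit vectors $|\Gamma|\le1+\delta_l+o(1)$, and $\Gamma(y_u)\ge1-\delta_l-o(1)$. The function $c_k(s)s^{m/2}$ is bounded and continuous, and the patch energies converge to $s_*$. With $y=W[U]/|W[U]|$, chosen arbitrarily if $W[U]=0$, (8) therefore gives
$$\liminf\mathbb E\,\Gamma(y)\ge1-\delta_l.$$

Let $\eta\in(0,1)$. On the event $\max_u\langle y_u,y\rangle\le1-\eta$ we have $\Gamma(y)\le C(1-\eta)^{m-2l_0}$, with $C$ independent of $l$. This is at most $1/2$ for large $l$. So the upper limit of the probability of this event is at most $4\delta_l$. Let $l\to\infty$, and use again that the norms of the patches converge to $\sqrt{s_*}$. ∎

## 5 Combining the bounds

For a real random variable $\xi$ and even $k$, define
$$\mathfrak h_k(\xi)=\sup\big\{H(\xi'):\ \mathbb E\xi'^m=\mathbb E\xi^m\text{ for }m<k,\ \ \mathbb E\xi'^k\le\mathbb E\xi^k\big\}.$$
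Integrals over frequencies are taken with respect to the uniform probability on $[-\pi,\pi]^2$.

**Lemma 5.** *Let $k\ge2$ be even and $k-1<\kappa<\min(k+1,\alpha)$. Let $v\in\ell^1$ have a nonvanishing Fourier transform, and put*
$$\mathfrak h=\mathfrak h_k((v\star X)(0))-\int\log|\hat v|.$$
*Suppose that for every $\eta>0$ some texture $X'$ agrees with $X$ to order $k+1$ and has $\liminf H(X')/d\ge\mathfrak h-\eta$. Then almost surely, with $W\sim\widetilde\Pi$,*
$$H(W)/d\to\mathfrak h,\qquad\mathbb E|W|^2/d\to s_*.$$

*Proof.* By Theorem 2, the model is admissible and $\liminf d^{-1}(H(W)-\vartheta\mathbb E|W|^2)\ge\mathfrak h-\vartheta s_*$. By Lemma 4, $\liminf\mathbb E|W|^2/d=\liminf\mathbb Es_U(W)\ge s_*$. It remains to show that $\limsup H(W)/d\le\mathfrak h$.

Subadditivity and concavity of entropy give
$$H(W)+\sum_\omega\log|\hat v(\omega)|=H(v\star W)\le d\,H\big((v\star W)(U)\big),$$
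where $\omega$ ranges over the frequencies of $\mathbb T$. The second moments are bounded, so every subsequence has a further subsequence with a local limit. Along it, $(v\star W)(U)$ converges in law to $(v\star W_\infty)(0)$. Entropy on $\mathbb R$ is upper semicontinuous under weak convergence with bounded second moments, and Theorem 3 concludes. ∎

### 5.1 Identifying the Gaussian limit

A third moment can be prescribed at almost no cost in entropy by using rare large values [4, Section 12.3]. This is why the Gaussian regime does not end at $p\approx D^2$.

*Proof of Theorem 1.* Existence and admissibility follow from Theorem 2 with $X'=X$ and $k$ large.

(a) We apply Lemma 5 with $k=2$ and $\hat v=A^{-1/2}$. Then $(v\star X)(0)$ has variance $1$, and $\mathfrak h=\frac12\int\log(2\pi eA)$.

For finitely supported $w$ we have $\mathbb E\langle w,X\rangle^3=\sum_u\mathcal C(w(u+\cdot))$, where $\mathcal C$ is a cubic form in finitely many variables. By polarization, $\mathcal C(w)=\sum_l\gamma_l\langle v_l,w\rangle^3$ for finitely many finitely supported $v_l$.

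Let the $\xi_l(u)$ be independent centered two-valued variables with variance $\eta$ and third moment $\gamma_l$. Let $G_\eta$ be an independent Gaussian field with spectral density $A-\eta\sum_l|\hat v_l|^2$, which is positive for small $\eta$. The texture
$$X'=G_\eta+\sum_{l,u}\xi_l(u)\,v_l(\cdot-u)$$
agrees with $X$ to order $3$. Moreover $H(X')\ge H(G_\eta)$, and $\lim_n H(G_\eta)/d$ tends to $\mathfrak h$ as $\eta\to0$. Lemma 5 gives $H(W)/d\to\mathfrak h$ and $\mathbb Es_U(W)\to s_*$.

By Lemma 4 and Scheffé's lemma, $s_U(W)\to s_*$ in $L^1$. For a finitely supported filter $v'$, the average of $(v'\star W)(U+i)^2$ over $i\in Q_{v'}$ is at most $Cs_U(W)$, and so is uniformly integrable. The weight can therefore be removed from (9) with $m=k=2$. By density, the resulting limit holds for every filter in $\ell^1$. For our $v$ it reads $\mathbb E|v\star W|^2/d\to1$. Hence
$$\mathrm{KL}(W|X^G)=-H(W)+\tfrac12\sum_\omega\log(2\pi A(\omega))+\tfrac12\mathbb E|v\star W|^2=o(d).$$

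(b) Talagrand's inequality [18] gives a coupling with $\mathbb E|W-X^G|^2\le2\max A\cdot\mathrm{KL}(W|X^G)$. If the relative entropy were $o(d)$ along a subsequence, $X^G$ would be a local limit. This contradicts Theorem 3 with $k=4$. ∎

*Remark.* One well chosen filter does what $D^{3-\varepsilon}$ random filters cannot. Let $\varphi$ be softplus, and let $(v\star X)(0)$ be non-Gaussian for some finitely supported $v$. The Fourier transform of $\varphi''$ does not vanish, so for some $b\in\mathbb R$ the mean of $\varphi(b+(v\star\cdot)(0))$ differs under $X$ and $X^G$. By the coupling in (b), any law that matches this single statistic of the exemplar has relative entropy at least $cd$ with respect to $X^G$.

### 5.2 Spot noise textures

**Theorem 5 (Entropy staircase).** *Let $X=\mathsf s\star\xi$, where $\mathsf s$ is finitely supported and $\hat{\mathsf s}$ does not vanish. Assume that the $\xi(u)$ are i.i.d. and centered, have all moments, and are each the sum of two independent variables, one of them a nondegenerate Gaussian. If $k\ge2$ is even and $k-1<\kappa<\min(k+1,\alpha)$, then almost surely*
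$$d^{-1}\big(H(\widetilde\Pi)-H(X)\big)\to\mathfrak h_k(\xi(0))-H(\xi(0)).$$

*Proof.* The Gaussian part of $X$ has a positive polynomial spectral density, so $X$ is a texture. Also $H(X)/d\to H(\xi(0))+\int\log|\hat{\mathsf s}|$.

We apply Lemma 5 with $\hat v=1/\hat{\mathsf s}$ and $X'=\mathsf s\star\xi''$ for an i.i.d. field $\xi''$. Let $\mathbf m\in\mathbb R^{k+1}$ be the vector of the first $k+1$ moments of $\xi(0)$. We need a law with moment vector $\mathbf m$, all moments finite, a Gaussian component, and entropy at least $\mathfrak h_k(\xi(0))-\eta$.

Start from a nearly optimal $\xi'$ in the definition of $\mathfrak h_k$, and modify it in three steps.

1. Condition it on a large bounded interval.
2. Mix in a mass $O(B^{-k})$ of the uniform law on $[B,B+1]$, to make up the deficit in the $k$-th moment.
3. For $B'$ much larger than $B$, mix in a mass $O_B(B'^{-k-1})$ of the uniform law on $\pm[B',B'+1]$, to adjust the moment of order $k+1$.

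By concavity of entropy, this gives compactly supported laws $\mu_1$ with moment vector arbitrarily close to $\mathbf m$ and entropy at least $H(\xi')-o(1)$.

The density $\rho$ of $\xi(0)$ is bounded and positive. The probability densities $(1+q)\rho$ with $|q|\le1/2$ have entropy bounded below. By linear independence of monomials, their moment vectors cover a neighbourhood of $\mathbf m$.

Fix a small $\lambda>0$. If the moments of $\mu_1$ are close enough to $\mathbf m$, the moment vectors of the mixtures $(1-\lambda)\mu_1+\lambda(1+q)\rho$ still cover a neighbourhood of $\mathbf m$. Their entropy is at least $(1-\lambda)H(\mu_1)-C\lambda$. Choose one whose moment vector becomes exactly $\mathbf m$ after convolution with a Gaussian of small variance. This convolution does not decrease the entropy, and it gives the required law. ∎

## 6 Perspectives

For one random layer, the Gaussian output observed in [6] is a property of the model itself, and a better sampler would not remove it. Our results do not cover that experiment literally, since it uses a deep rectifier network with small filters and $J=1$. They also concern weakly dependent exemplars and large receptive fields.

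Three extensions remain open. Proposition 1 applies to the rectifier, but Proposition 2 uses a bound on $\varphi''$. For general textures and $\kappa>3$, we do not know whether the entropy bounds given by Theorems 2 and 3 always coincide; this is a moment problem for stationary fields that no longer involves the filters. Finally, a Gram matrix provides about $p^2/2$ dependent statistics from $p$ filters. An analogue of Proposition 1 for them would help decide whether the images of [20] reflect the constraints or the optimization that produces them.
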